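# Resnets Are the Only Answer: A converse to the shattered gradients theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Skip-connections keep the gradients of a deep network well conditioned and correlated across inputs. Many other designs aim at the same effect, including mirrored and orthogonal initializations, shaped activations and exactly isometric layers. We prove that, among networks with independent isotropic layers, every design that achieves it is a residual network in disguise. Specifically, if the input-output Jacobian is well conditioned and has correlation $\delta$ between two inputs then, after an orthogonal change of basis, each layer's Jacobian is a multiple of the identity plus a branch. Away from the few directions occupied by the data, the squared sizes of all the branches sum to $O(1+\log(1/\delta))$. The layers may be arbitrary functions, the width is finite, and no constant depends on the depth, which may be far larger than the width. The main tool is a product inequality showing that correlation lost in one layer is never recovered, unless the gradient collapses to low rank. The inequality extends to convnets and transformers with many channels. Finally, for wide networks we show that the product law survives any training that extracts sufficiently little information from the data.

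## 1. Introduction

Residual networks (He et al., 2016) can be trained at depths where plain networks fail. Balduzzi et al. (2017) traced the difference to *shattering*: in a deep plain network the gradients at different inputs are almost uncorrelated, and rescaled skip-connections slow the decay. They also trained very deep networks without skip-connections, by an initialization that makes rectifiers look linear.

Many alternatives to skip-connections have followed (Pennington et al., 2017; Martens et al., 2021; Zhang et al., 2022; Meterez et al., 2024). They share a feature that Balduzzi et al. noticed in rescaled highway networks: as the depth grows, each layer has to do less. This could be an accident of the designs that were tried. **Is there a fundamentally different way to get good gradients in a very deep network?**

We show that there is none, as long as the layers are drawn independently and have no preferred coordinates. The title of Balduzzi et al. asks for the question that resnets answer. The question "which random networks have gradients that are well conditioned and unshattered at every depth?" has resnets as its only answer in this class.

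**Terminology.** A *layer* is any random map from $\mathbb R^N$ to $\mathbb R^N$. It may contain a subnetwork of any size. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the operator and nuclear norms. Set $\cos(A,B)=\langle A,B\rangle/(\|A\|\|B\|)$, with value $0$ if either matrix vanishes.

### 1.1. The Converse Problem

To show that one architecture works, one computes its gradients. A converse has to start from the gradient of the whole network and recover the structure of layers about which almost nothing is known.

**Layers could cancel each other.** Two very nonlinear maps can compose to the identity. Independence of the weights does not obviously prevent cancellation, because each layer's Jacobian is evaluated at a state produced by the earlier layers.

**Small errors could accumulate.** Mean-field theory neglects this dependence. For $m$ inputs the neglected part has rank at most $m$ per layer, which is harmless when the width tends to infinity first. It need not be harmless after $N/m$ layers, and a theorem about all depths has to control it.

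**Lost correlation is not recovered.** Theorem 1 bounds the correlation of gradients by the product of the layerwise correlations, plus an error that *does not grow with depth*. Theorem 2 combines it with a similar law for conditioning to extract the skip-connections.

### 1.2. Outline

Section 2 describes the class of networks. Section 3 states the main results. Section 4 treats convnets and transformers, and section 5 treats trained networks. All proofs are in the appendix.

### 1.3. Related work

Product formulas for gradient correlations were derived for rectifier networks by Balduzzi et al. (2017), with the activations held fixed, and in mean-field theory by Schoenholz et al. (2017). Additivity of the spectral variance across layers was obtained from free probability (Pennington et al., 2017; Tarnowski et al., 2019; Chen et al., 2020). The underlying freeness was proved at fixed depth and infinite width by Yang (2020) and Collins & Hayase (2023). Hanin & Nica (2020) analyze gradient norms in rectifier networks of depth comparable to the width.

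The idea that successful plain networks resemble resnets is not new. Philipp et al. (2017) argue for it through their orthogonal initial state. Martens et al. (2021) tie well-behaved deep kernels to nearly linear activations. Li & Nica (2024) show that shaped networks and certain resnets share a scaling limit. Everett (2026) studies how skip-connections preserve rank. On the deterministic side, Anil et al. (2019) show that norm-preserving networks with monotone activations are linear, and Massucco et al. (2025) study layers with exactly orthogonal Jacobians. These results concern particular families of layers, exact isometries, or infinite width. We know of no earlier necessity theorem for arbitrary layers that is uniform in depth at finite width.

Two of our tools are borrowed. Resampling a rotation that fixes the hidden state is the device of Collins & Hayase (2023). The change of metric in section A2 is the canonical form of a matrix product state (Pérez-García et al., 2007), and its use follows the contraction of trace distance in quantum information.

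## 2. Observations on isotropy

Fix inputs $x_1,\dots,x_m\in\mathbb R^N$ with $m\ge2$. The first $m-1$ form a *reference batch* and $x_m$ is a *test input*. The network computes

$$h_0(x)=x,\qquad h_l(x)=F_l\big(h_{l-1}(x);\mathbf h_{l-1}\big),\qquad l=1,\dots,L,$$

where $\mathbf h_{l-1}$ lists the states of the reference batch. The second argument allows batch statistics and data-dependent initializations. Without them one can take $m=2$.

A layer $F$ is **isotropic** if, for every orthogonal $O$, the map $(h,\mathbf h)\mapsto O^\top F(Oh;O\mathbf h)$ has the same law as $F$.

Residual blocks $h+\beta W\phi(Vh)$ are isotropic when $W$ and $V$ are independent Gaussian or Haar matrices. They remain so with RMS normalization or scalar gates.

Every feedforward layer $h\mapsto\Psi_l(W_lh)$ with Gaussian or Haar $W_l$ also fits. Here $\Psi_l$ is any random function independent of $W_l$. It may involve biases, batch or layer normalization, mirrored weights, sorting or routing. To see this, draw independent Haar matrices $U_l$, put $U_0=I$, and record the states as $U_lh_l$. The layer becomes $h\mapsto U_l\Psi_l(W_lU_{l-1}^\top h)$. The matrices $W_lU_{l-1}^\top$ have the same joint law as the $W_l$ and are independent of the $U_l$. The rewritten layers are therefore independent and isotropic.

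The class excludes weights tied across layers, and nonlinearities that act directly on the coordinates of a residual stream.

## 3. Analysis

**Assumption 1** (random layers)**.** *The layers are independent and isotropic. Each is almost surely differentiable in its first argument at the states it receives.*

Let $A_l(x)$ be this derivative, and let $J(x)=A_L(x)\cdots A_1(x)$. Batch statistics are held fixed here; section 4 differentiates through them. Let $P_l$ project onto the orthogonal complement of $h_l(x_1),\dots,h_l(x_m)$. We call its range the *bulk* of layer $l$. It has dimension at least $N-m$.

**Definition 1.** *The correlation of gradients and the layerwise correlations are*

$$\mathcal R(x,x')=\cos\big(J(x),J(x')\big),\qquad c_l(x,x')=\cos\big(P_lA_l(x)P_{l-1},\,P_lA_l(x')P_{l-1}\big).$$

*The effective rank at $x$ is $(\mathbb E\|J\|^2)^2/\mathbb E\|J^\top J\|^2$, where $J=J(x)$ and the moments are assumed finite and nonzero. The gradient at $x$ is $\tau$-vanishing if $\|J\|^2<\tau\,\mathbb E\|J\|^2$.*

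Thus $\mathcal R$ is the correlation of the backpropagated gradients $J(x)^\top w$ and $J(x')^\top w$ over a Gaussian readout $w$. The effective rank is at most $N$. It is at least $N/K$ exactly when the squared singular values, scaled to have mean one, have variance at most $K-1$. This is a weak form of dynamical isometry.

**Proof strategy.** The forward pass cannot detect a rotation of the bulk. We may therefore insert independent random rotations between the layers. After a change of metric, the nuclear norm of the cross-covariance of the two gradients can only decrease from one layer to the next. Outside the bulk it is protected, but those $m$ dimensions hold little of a gradient of large rank. Their share is paid for once, however many layers there are.

### 3.1. Arbitrary networks

**Theorem 1** (correlation of gradients in any architecture)**.** *Under Assumption 1, let $x,x'$ be two of the inputs, both with effective rank at least $r$. Let $\varepsilon,\tau\in(0,1]$. Outside an event of probability at most*

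$$\frac{200\,m}{r\,\varepsilon^2\tau^2},$$

*if neither gradient is $\tau$-vanishing then*

*a)* $\ |\mathcal R(x,x')|\le\prod_{l=1}^L|c_l(x,x')|+\varepsilon$; *and*

*b)* $\ \big|\mathcal R(x,x')-\prod_{l=1}^Lc_l(x,x')\big|\le(L+1)\,\varepsilon$.

Part (b) shows that the product is the correct value at moderate depth. A wide rectifier layer with half its neurons active and a quarter co-active has $c_l\approx\frac12$. This gives the rate $2^{-L}$ of Balduzzi et al., without treating activations as independent of weights.

Part (a) holds with the same error at every depth and width. It only needs the effective rank to be large compared with $m$. A network whose layers stay nonlinear must therefore have gradients that shatter, vanish, or collapse in rank.

### 3.2. Residual networks

Given orthogonal matrices $O_1,\dots,O_L$, define the **branch size** of layer $l$ at input $x$ by

$$\beta_l(x)^2=\frac1N\inf_{\alpha\ne0}\big\|P_l\big(\alpha^{-1}A_l(x)-O_l\big)P_{l-1}\big\|^2. \tag{1}$$

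In the coordinates $(O_l\cdots O_1)^\top h_l$ every $O_l$ becomes the identity. The layer's Jacobian then reads $\alpha(I+B)$, where $B$ has root-mean-square size $\beta_l$ on the bulk. This is the Jacobian of a rescaled residual block. Taking $\alpha$ large does not make (1) small, since $\|P_lO_lP_{l-1}\|^2\ge N-2m$.

**Theorem 2** (resnets are the only answer)**.** *Under Assumption 1 there are orthogonal matrices $O_l$, each determined by $F_l$ and $\mathbf h_{l-1}$, such that the following holds for every test input $x$. Suppose $x$ and $x_1$ have effective rank at least $N/K$, and let $\delta,\tau,p\in(0,1]$. Outside an event of probability at most*

$$p+\frac{1100\,mK}{N\delta^2\tau^2},$$

*if neither gradient is $\tau$-vanishing and $|\mathcal R(x,x_1)|\ge\delta$, then*

$$\sum_{l=1}^L\beta_l(x)^2\le4\log\frac2\delta+\frac{4(K-1)}{p\,\tau^2}. \tag{2}$$

Apart from Assumption 1, the hypotheses concern only the end-to-end gradient. The conclusion describes every layer, in one basis that serves for all test inputs. The right side of (2) does not depend on $L$. Hence only boundedly many layers have a branch of constant size, and the median branch has size $O(1/\sqrt L)$. The familiar $1/\sqrt L$ scaling is forced on every architecture in the class.

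Exact isometry offers no escape. Layers with orthogonal Jacobians have $K=1$, and they shatter unless they are resnets in the sense of (2).

The opposite direction is well understood (Hayou et al., 2021; Marion et al., 2022). We record a version that holds at every depth and width.

**Proposition 1** (resnets are an answer)**.** *Let $F_l(h)=h+g_l(h)$ with independent $g_l$. Suppose that for every $h$, $\mathbb E\,Dg_l(h)=0$ and $\mathbb E\|Dg_l(h)\|_{\rm op}^4\le b_l^4\le1$. Put $B=\sum_lb_l^2$. Then*

*a) $\mathbb E\|J-I\|^2\le N(e^B-1)$, and the effective rank is at least $Ne^{-11B}$;*

*b) $\mathbb E\langle J(x),J(x')\rangle\ge e^{-B}\,\mathbb E\|J(x)\|^2$ for $x,x'$ drawn independently from any distribution.*

### 3.3. The hypotheses are needed

**Independence and isotropy.** Let $\phi$ be the leaky rectifier with slopes $1$ and $\frac12$. Alternate the layers $U^\top\phi(Uh)$ and $U^\top\phi^{-1}(Uh)$, using a single Haar matrix $U$. At even depth $J=I$. Yet for orthogonal inputs every $c_l$ tends to $0.9$ as $N\to\infty$. These layers are isotropic but dependent. Conditionally on $U$ they are independent but not isotropic.

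**Rank.** Let the first layer be $e^{w\cdot h}h/\|h\|$ and the last be $v\log\|h\|$, with $v,w$ Gaussian. Let the other layers preserve norms. Then $J=vw^\top$ at every input, however nonlinear the layers are.

**The form of the conclusion.** Normalization rescales by an input-dependent factor and removes the radial direction. So $\alpha$ must depend on the input, and without the projections each normalized layer would contribute at least $1/N$ to (2). Branches must be measured by their derivatives, since gradients do not see a locally constant term.

## 4. Convnets and transformers

Now let each state be an $N\times k$ matrix, with $N$ channels and $k$ *sites*. A site is a pixel, a token, or an element of a minibatch. Isotropy refers to rotations of the channels. This covers Gaussian convolutions, attention with Gaussian projections, and batch normalization differentiated through its statistics.

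Let $P_l$ project onto the complement of all $mk$ columns of the states. A layer Jacobian $A$ consists of $N\times N$ blocks $A_{st}$, indexed by pairs of sites. For $p,q\in\mathbb R^k$ call $A[p,q]=\sum_{s,t}p_sq_tA_{st}$ a *pathway*, and set

$$c_l^*=\sup_{p,q,p',q'}\cos\big(P_lA_l(x)[p,q]P_{l-1},\;P_lA_l(x')[p',q']P_{l-1}\big).$$

**Theorem 3** (correlation of gradients with several sites)**.** *Theorem 1a holds with $c_l^*$ in place of $|c_l|$, outside an event of probability at most $200\,mk^3/(r\varepsilon^2\tau^2)$.*

Taking $\varepsilon=\delta/2$, correlation $\delta$ forces $\sum_l(1-c_l^*)\le\log(2/\delta)$. All but boundedly many layers must then contain a pathway that acts, up to scale, as nearly the same linear map at both inputs. One cannot ask this of every pathway, because a resnet may run alongside a shattered network on separate sites.

## 5. Shattering after training

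Balduzzi et al. expected training to reduce shattering. Training makes the layers dependent, so they might learn to cancel each other. We show that this takes a great deal of information.

Let $\mathbb P$ be the law of the layers at initialization. Let $\mathbb Q$ be any other law, and let $\mathcal I=\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)$. Put $\gamma_l=\cos(A_l(x),A_l(x'))$. Call a nonzero matrix $K$-*flat* if $\|X\|_{\rm op}^2\le K\|X\|^2/N$. Let $\Omega_K$ be the event that every $A_l$ and every product $A_l\cdots A_1$ is $K$-flat at both inputs.

**Theorem 4** (correlation of gradients after training)**.** *In the setting of section 3, suppose $\mathbb P$ satisfies Assumption 1. There is an absolute constant $C$ such that, for $K\ge1$,*

$$\mathbb E_{\mathbb Q}\Big[\mathbf 1_{\Omega_K}\Big|\mathcal R(x,x')-\prod_{l=1}^L\gamma_l\Big|\Big]\le CK^2\,\frac{mL+\sqrt{L\,\mathcal I}}{N}.$$

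A Gibbs posterior proportional to $e^{-\sum_{i\le n}\ell_i}\,d\mathbb P$, with losses in $[0,1]$, has $\mathcal I\le n$. Noisy gradient descent $\theta\leftarrow\sqrt{1-\sigma^2}\,\theta-g_t+\sigma\xi_t$ on standard Gaussian parameters has $\mathcal I\le\sum_t\mathbb E\|g_t\|^2/(2\sigma^2)$, by the chain rule for relative entropy.

Suppose $K$ is fixed, $mL\ll N$ and $\mathcal I\ll N^2/L$. Then training can remove shattering in only two ways: by making the individual layers nearly linear, or by destroying flatness. For a rectifier layer, $\gamma_l$ is exactly the number of co-active neurons divided by the geometric mean of the numbers of active neurons, each neuron being weighted by its squared incoming norm.

The order $N^2$ is correct. Take two layers from the first example of section 3.3, with independent matrices $U$ and $U'$, and condition on $\|U-U'\|_{\rm op}\le\eta$. This costs $O_\eta(N^2)$ nats. For small $\eta$ and large $N$, $\mathcal R$ is close to $1$ while $\gamma_1\gamma_2$ is close to $0.81$.

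## 6. Conclusion

Skip-connections were known to be sufficient for well-conditioned, unshattered gradients. We have shown that, for independent isotropic layers, they are also necessary up to a change of basis. An initialization that obtains such gradients without explicit skip-connections has placed them in the weights.

The results describe gradients, and do not claim that such gradients are needed for learning. They do say where a different design would have to be found. It must correlate its layers, single out coordinates, or work with gradients of low rank. Whether Theorem 4 holds at depths beyond the width remains open.

# APPENDIX

Primes denote quantities at the second input. Write $\bar P_l=I-P_l$ and $n_l=\operatorname{tr}P_l$. We assume $n_l\ge3$, since otherwise the theorems are trivial.

## A1. Hidden rotations

Let $\mathcal G_l\cong O(n_l)$ be the group of orthogonal matrices that fix the states at layer $l$. Given the network, draw independent Haar elements $Q_l\in\mathcal G_l$. Define

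$$\Theta_l(X)=\mathbb E\,Q_l^\top XQ_l=\mathbb E\,Q_lXQ_l^\top=\bar P_lX\bar P_l+\frac{\operatorname{tr}(P_lX)}{n_l}P_l .$$

Call a matrix *invariant* if it commutes with $\mathcal G_l$. The map $\Theta_l$ preserves traces, does not increase nuclear norms, and commutes with multiplication by invariant matrices. The law of $Q_l$ is unchanged by the *sign flip* $Q_l\mapsto Q_l(\bar P_l-P_l)$.

We also need the distance of a layer from an isometry,

$$u_l=\frac1N\min_{a\in\mathbb R,\;O\in O(N)}\|P_l(aA_l-O)P_{l-1}\|^2. \tag{A1}$$

**Lemma A1.** *Replace the products $A_l\cdots A_1$ by*

$$J_l=A_lQ_{l-1}\cdots A_1Q_0,\qquad J_l'=A_l'Q_{l-1}\cdots A_1'Q_0,\qquad J_0=J_0'=I.$$

*This does not change the joint law, over all $l$, of $J_l^\top J_l$, $J_l'^\top J_l'$, $J_l'^\top J_l$, the numbers $c_l,\gamma_l,u_l$, and the singular values of $A_l,A_l'$.*

*Proof.* Put $R_l=Q_{l-1}\cdots Q_0$ and $\hat F_l(h;\mathbf h)=R_l^\top F_l(R_lh;R_l\mathbf h)$. The layer $F_l$ is independent of $F_1,\dots,F_{l-1},Q_0,\dots,Q_{l-1}$. By isotropy, $\hat F_l$ has the law of $F_l$ conditionally on these. So the two networks have the same law.

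Since $Q_l$ fixes the states, induction shows that the new states are $R_l^\top h_l=R_{l+1}^\top h_l$. The new versions of $A_l$, $A_l'$, $P_l$ and $P_{l-1}$ are thus the old ones conjugated by $R_l$. This preserves the layerwise quantities. The new products are $R_l^\top J_l$ and $R_l^\top J_l'$. □

## A2. Covariance structure of rotated products

In this section the matrices $A_l,A_l',P_l$ are fixed, and expectations are over the rotations only. Put $J=J_L$ and

$$T=\mathbb E\|J\|^2,\qquad V=\mathbb E\|J^\top J\|^2,\qquad W=\mathbb E\|J^\top J-\mathbb EJ^\top J\|^2 .$$

For Lemmas A2 and A3, assume $T,T'>0$, and let $\omega$ be an upper bound on both $\sqrt{mV}/T$ and $\sqrt{mV'}/T'$.

**A change of metric.** Set $Y_L=I$ and $Y_{l-1}=\Theta_{l-1}(A_l^\top Y_lA_l)$. Each $Y_l$ is invariant and positive semidefinite. Let $\Pi_l$ project onto its range. Using pseudoinverses, define

$$\tilde A_l=Y_l^{1/2}A_lY_{l-1}^{-1/2},\qquad \tilde J_l=T^{-1/2}\,Y_l^{1/2}J_l .$$

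The second input has its own metrics $Y_l'$.

We have $\|Y_l^{1/2}A_l(I-\Pi_{l-1})\|^2=\operatorname{tr}(Y_{l-1}(I-\Pi_{l-1}))=0$. It follows that

$$\tilde J_l=\tilde A_lQ_{l-1}\tilde J_{l-1},\qquad \Theta_{l-1}(\tilde A_l^\top\tilde A_l)=\Pi_{l-1}\preceq I. \tag{A2}$$

Invariant matrices are scalar on the bulk, so $P_l\tilde A_lP_{l-1}$ is a multiple of $P_lA_lP_{l-1}$.

By construction, $G_l=\tilde J_l^\top\tilde J_l$ is a martingale as the rotations are revealed in order. It ends at $G_L=J^\top J/T$, so $\mathbb E\operatorname{tr}G_l=1$. By Cauchy–Schwarz and Jensen, the share of the gradient outside the bulk satisfies

$$\pi_l:=\mathbb E\|\bar P_l\tilde J_l\|^2\le\sqrt m\;\mathbb E\|G_l\|\le\sqrt{mV}/T\le\omega. \tag{A3}$$

**Lemma A2.** *Let $\mathcal C=\mathbb E\langle J,J'\rangle/\sqrt{TT'}$. Then*

*a)* $|\mathcal C|\le\prod_l|c_l|+2\omega$; *and*

*b)* $|\mathcal C-\prod_lc_l|\le2(L+1)\omega$.

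*Proof.* a) Let $M_l=\Theta_l(\mathbb E\tilde J_l\tilde J_l'^\top)$. Then $\|M_0\|_*\le1$ and $\operatorname{tr}M_L=\mathcal C$. By (A2),

$$M_l=\Theta_l(\tilde A_lM_{l-1}\tilde A_l'^\top).$$

Fix $l$, and abbreviate $P=P_{l-1}$ and $\tilde A=\tilde A_l$. Split $M_{l-1}=\mu+\nu$, where $\mu=\bar PM_{l-1}\bar P$ and $\nu=PM_{l-1}P$. The nuclear norms of the two parts add.

By (A3) and Cauchy–Schwarz, $\|\mu\|_*\le\omega$. By (A2), $\tilde A\bar P$ and $\tilde A'\bar P$ are contractions. So $\mu$ contributes at most $\|\mu\|_*$ to $\|M_l\|_*$.

The part of $\nu$ that leaves the bulk contributes $\lambda=\|\bar P_l\tilde A\nu\tilde A'^\top\bar P_l\|_*$. The matrix here equals $\mathbb E\zeta\zeta'^\top$, where $\zeta=\bar P_l\tilde APQ_{l-1}\tilde J_{l-1}$. The sign flip shows that $\zeta$ is uncorrelated with $\bar P_l\tilde J_l-\zeta$. Hence $\mathbb E\|\zeta\|^2\le\pi_l$, and $\lambda\le\omega$.

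For the part that stays, factor $\nu=DD'^\top$, where $D,D'$ are invariant, supported on the bulk, and $\|D\|^2=\|D'\|^2=\|\nu\|_*$. By (A2), $\|\tilde AD\|^2$ and $\|\tilde A'D'\|^2$ are at most $\|\nu\|_*$. Also $\lambda\le\|\bar P_l\tilde AD\|\,\|\bar P_l\tilde A'D'\|$. Cauchy–Schwarz gives

$$\lambda+\|P_l\tilde AD\|\,\|P_l\tilde A'D'\|\le\|\nu\|_* .$$

By the definition of $c_l$, the part that stays therefore contributes

$$\|\Theta_l(P_l\tilde A\nu\tilde A'^\top P_l)\|_*=|\langle P_l\tilde AD,P_l\tilde A'D'\rangle|\le|c_l|\,(\|\nu\|_*-\lambda). \tag{A4}$$

Adding the three contributions,

$$\|M_l\|_*\le|c_l|\,\|M_{l-1}\|_*+(1-|c_l|)(\|\mu\|_*+\lambda)\le|c_l|\,\|M_{l-1}\|_*+(1-|c_l|)\,2\omega .$$

Thus $\|M_l\|_*-2\omega\le|c_l|(\|M_{l-1}\|_*-2\omega)$. Iterating proves (a).

b) Insert $I=P_l+\bar P_l$ at each of $l=0,\dots,L$. This writes $J$ as a sum over $2^{L+1}$ routes, which play the role of the path-weights of Balduzzi et al. Terms from different routes are uncorrelated, whether they belong to $J$ or $J'$. If the routes differ at some $l<L$, this follows from the sign flip. If they differ at $L$, their ranges are orthogonal.

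Let $a_l=P_lA_lP_{l-1}$. The route that stays in the bulk has covariance $n_0\prod_l\langle a_l,a_l'\rangle/n_{l-1}$. Its correlation is therefore exactly $\prod_lc_l$.

The routes through $\bar P_l$ carry a fraction $\pi_l$ of $T$. So the routes that ever leave the bulk carry a fraction $q\le(L+1)\omega$, and likewise for $q'$. Hence

$$\Big|\mathcal C-\sqrt{(1-q)(1-q')}\prod_lc_l\Big|\le\sqrt{qq'},$$

which implies (b). □

**Lemma A3.** *If $\omega<1$, then*

$$\sum_{l=1}^Lu_l\le\frac{(N+1)\,W}{(1-\omega)^2\,T^2}.$$

*Proof.* Fix $l$, and write $P=P_{l-1}$, $n=n_{l-1}$, $Q=Q_{l-1}$ and $\tilde J=\tilde J_{l-1}$. Since $\pi_{l-1}<1$, the metric $Y_{l-1}$ is nonzero on the bulk. So $\Pi_{l-1}\succeq P$.

Let $H=\tilde A_l^\top\tilde A_l-\Pi_{l-1}$ and $H_0=PHP$. By (A2), $H_0$ is traceless and $\bar PH\bar P=0$. The martingale increment is $G_l-G_{l-1}=\tilde J^\top Q^\top HQ\tilde J$. By the sign flip, the contributions of $H_0$ and $H-H_0$ to it are uncorrelated.

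The traceless symmetric matrices on the bulk form an irreducible representation of $O(n)$, of dimension $(n+2)(n-1)/2$. Let $(e_j)$ be an orthonormal basis of it, and let $S=P\tilde J\tilde J^\top P$. Then

$$\sum_j\operatorname{tr}(e_jSe_jS)=\tfrac12(\operatorname{tr}S)^2+\big(\tfrac12-\tfrac1n\big)\operatorname{tr}S^2\ge\tfrac12(\operatorname{tr}S)^2 .$$

By Schur's lemma, $Q^\top H_0Q$ has scalar covariance in this basis. Also $\mathbb E\operatorname{tr}S=1-\pi_{l-1}$. Therefore

$$\mathbb E\|G_l-G_{l-1}\|^2\ge\frac{\|H_0\|^2\,\mathbb E(\operatorname{tr}S)^2}{(n+2)(n-1)}\ge\frac{(1-\omega)^2\|H_0\|^2}{N(N+1)} .$$

The left sides sum to $W/T^2$.

Finally, take a polar decomposition $\tilde A_lP=O(P+H_0)^{1/2}$ with $O$ orthogonal. Since $|\sqrt t-1|\le|t-1|$, we have $\|(\tilde A_l-O)P\|\le\|H_0\|$. Multiplying by $P_l$ on the left gives $Nu_l\le\|H_0\|^2$. □

**Lemma A4.** *We have $\operatorname{Var}\langle J,J'\rangle\le2\sqrt{VV'}$. In particular $\operatorname{Var}\|J\|^2\le2V$.*

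*Proof.* Set $Z_L=I$ and $Z_{l-1}=\Theta_{l-1}(A_l'^\top Z_lA_l)$. Then $J_l'^\top Z_lJ_l$ is a martingale ending at $J'^\top J$. Its increments are

$$\Gamma_l=J_{l-1}'^\top Q_{l-1}^\top XQ_{l-1}J_{l-1},\qquad X=A_l'^\top Z_lA_l-Z_{l-1},$$

and $\Theta_{l-1}(X)=0$.

Write $X=X_s+X_a+\sum_jX_j$. Here $X_s$ and $X_a$ are the traceless symmetric and antisymmetric parts of the bulk block. The other terms are $X_j=f_jv_j^\top+w_jf_j^\top$, where $(f_j)$ is an orthonormal basis of the bulk and $v_j,w_j$ are orthogonal to the bulk.

Traceless symmetric matrices, antisymmetric matrices and vectors are inequivalent, absolutely irreducible representations of $O(n_{l-1})$. By Schur orthogonality, the terms of $X$ are uncorrelated after conjugation by $Q_{l-1}$. Moreover, no second moment changes if $X_s$ and $X_a$ are replaced by rank-two matrices of the same type and norm.

Every term now has rank at most two, and such matrices satisfy $(\operatorname{tr}B)^2\le2\|B\|^2$. Hence $\mathbb E(\operatorname{tr}\Gamma_l)^2\le2\,\mathbb E\|\Gamma_l\|^2$. Summing over $l$,

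$$\operatorname{Var}\langle J,J'\rangle\le2\,\mathbb E\|J'^\top J\|^2=2\,\mathbb E\langle JJ^\top,J'J'^\top\rangle\le2\sqrt{VV'} .\qquad\square$$

## A3. Details of the Analysis

**Proof of theorem 1.** By Lemma A1 we may work with the rotated products. Rescale $J$ and $J'$ by constants so that their unconditional mean squared norms are one. The conditional moments $T,V$ are now random, and $\mathbb EV,\mathbb EV'\le1/r$.

Let $s=\varepsilon\tau/(5\sqrt m)$. By Markov's inequality, Chebyshev's inequality and Lemma A4, the following hold outside an event of probability $8/(rs^2)=200m/(r\varepsilon^2\tau^2)$:

- $V\le s^2$ and $V'\le s^2$;
- each of $\|J\|^2$, $\|J'\|^2$ and $\langle J,J'\rangle$ is within $s$ of its conditional mean.

Suppose also that $\|J\|^2,\|J'\|^2\ge\tau$. Then $T,T'\ge4\tau/5$, so we may take $\omega=\varepsilon/4$. Since $|\mathcal C|\le1$, we also have $|\mathcal R-\mathcal C|\le2s/\tau\le2\varepsilon/5$. Both parts follow from Lemma A2. □

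**Proof of theorem 2.** First consider the reference batch alone. Define $u_l$ by (A1) at the input $x_1$, using the projections of the reference batch, and let $O_l$ be a measurably chosen minimizer. It does not depend on the test input.

Apply sections A1 and A2 to the reference batch, with both inputs equal to $x_1$, and normalize as in the previous proof. Then

$$\mathbb EW\le\mathbb E\|J^\top J-I/N\|^2\le(K-1)/N .$$

Let $s=\delta\tau/(10\sqrt m)$. Outside an event of probability $p+3K/(Ns^2)$, we have

$$W\le\frac{K-1}{Np},\qquad V\le s^2,\qquad \big|\|J\|^2-T\big|\le s .$$

If also $\|J\|^2\ge\tau$, then $T\ge0.9\tau$ and we may take $\omega=1/9$. Since $N\ge4$ in all nontrivial cases, Lemma A3 gives

$$\sum_lu_l\le\frac{2(K-1)}{p\tau^2}. \tag{A5}$$

By Lemma A1, the same implication holds for the original network with the same probability.

Now include the test input, and apply Theorem 1a with $\varepsilon=\delta/2$. The two exceptional events have total probability at most $p+(300+800)mK/(N\delta^2\tau^2)$. Outside them the hypotheses give $\prod_l|c_l|\ge\delta/2$. Since $1-c^2\le2\log(1/|c|)$,

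$$\sum_l(1-c_l^2)\le2\log(2/\delta). \tag{A6}$$

Let $a$, $a_1$ and $o$ be the compressions $P_l(\cdot)P_{l-1}$ of $A_l(x)$, $A_l(x_1)$ and $O_l$. Let $o_1$ be the orthogonal projection of $o$ onto the line through $a_1$. Adding the test input only shrinks the bulk, so $\|o-o_1\|^2\le Nu_l$. The squared distance from $o_1$ to the line through $a$ is $\|o_1\|^2(1-c_l^2)\le N(1-c_l^2)$. Thus

$$\beta_l(x)^2\le2u_l+2(1-c_l^2).$$

Summing, and using (A5) and (A6), gives (2). □

**Proof of proposition 1.** Here $J_l=(I+B_l)J_{l-1}$, where $B_l=Dg_l(h_{l-1})$ has conditional mean zero. Hence $\mathbb EJ=I$ and $N\le\mathbb E\|J\|^2\le N\prod_l(1+b_l^2)\le Ne^B$. This bounds $\mathbb E\|J-I\|^2=\mathbb E\|J\|^2-N$.

Let $S=J_{l-1}J_{l-1}^\top$ and $H=B_l+B_l^\top+B_l^\top B_l$. Then

$$\|J_l^\top J_l\|^2=\operatorname{tr}S^2+2\operatorname{tr}(HS^2)+\operatorname{tr}(HSHS).$$

Conditionally on the earlier layers, $\mathbb EH\preceq b_l^2I$ and $\mathbb E\|H\|_{\rm op}^2\le9b_l^2$. So $\mathbb E\|J^\top J\|^2\le Ne^{11B}$, which completes (a).

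For (b), Jensen's inequality gives $\mathbb E\langle J(x),J(x')\rangle=\mathbb E\|\mathbb E_xJ(x)\|^2\ge\|I\|^2=N$. □

**Proof of theorem 3.** Let $Q_l$ and $P_l$ act as $Q_l\otimes I_k$ and $P_l\otimes I_k$. Lemma A1 is unchanged, and conjugation preserves $c_l^*$. Invariant matrices supported on the bulk now have the form $P_l\otimes E$ with $E\in\mathbb R^{k\times k}$. On the bulk, $\Theta_l$ takes the normalized trace of each $N\times N$ block. The change of metric and (A2) are unchanged. Three steps need adjusting.

1. The complement of the bulk has dimension at most $mk^2$. So $m$ becomes $mk^2$ in (A3) and in the definition of $\omega$.

2. In Lemma A2a, the factorization $\nu=DD'^\top$ comes from the singular value decomposition of a $k\times k$ matrix. The nuclear norm in (A4) equals the maximum of $\langle P_l\tilde AD,(I\otimes U)P_l\tilde A'D'\rangle$ over $U\in O(k)$. Every block of these two matrices is a compressed pathway, of $A_l$ and $A_l'$ respectively. Apply the definition of $c_l^*$ to each pair of blocks, and then Cauchy–Schwarz. This gives the bound (A4) with $c_l^*$.

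3. In Lemma A4, expand the bulk block of $X$ as $\sum_je_j\otimes E_j$. Here $e_j$ runs over orthonormal bases of the traceless symmetric and the antisymmetric matrices. The terms are uncorrelated after conjugation, and each $e_j$ may be replaced by a rank-two matrix when computing its own second moments. Each off-diagonal term $X_j$ is supported on $k$ rows and $k$ columns. All terms thus have rank at most $2k$, and the constant $2$ becomes $2k$.

Now repeat the proof of Theorem 1a with $s=\varepsilon\tau/(5k\sqrt m)$. The exceptional probability is at most $8k/(rs^2)$. □

**Proof of theorem 4.** We use concentration on the orthogonal group (Meckes, 2019, chapter 5). If $n\ge3$ and $f$ is $\Lambda$-Lipschitz in Frobenius norm on either component of $O(n)$, then under Haar measure on that component

$$\Pr(|f-\mathbb Ef|>t)\le2e^{-cnt^2/\Lambda^2}.$$

Here and below $c>0$ denotes an absolute constant, which may change between lines. We may assume $N\ge4m$, since otherwise the bound is trivial.

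Work under $\mathbb P$ with the rotated products, and put $\mathcal R_l=\cos(J_l,J_l')$. Condition on the layers and on $Q_0,\dots,Q_{l-2}$. Suppose that $A_l,A_l',J_{l-1},J_{l-1}'$ are $K$-flat. Rescale them so that $\|A_l\|^2=\|A_l'\|^2=N$ and $\|J_{l-1}\|=\|J_{l-1}'\|=1$.

With $X=A_l'^\top A_l$ and $M=J_{l-1}J_{l-1}'^\top$, we have

$$\langle J_l,J_l'\rangle=\operatorname{tr}(Q_{l-1}^\top XQ_{l-1}M),$$

where $\|X\|_{\rm op}\le K$, $\|M\|_{\rm op}\le K/N$ and $\|M\|\le\sqrt{K/N}$. This function of $Q_{l-1}$ is $2K^{3/2}N^{-1/2}$-Lipschitz. Since $n_{l-1}\ge3$, its mean on each component is $\operatorname{tr}(\Theta_{l-1}(X)M)$.

The formula for $\Theta_{l-1}$ gives $\|\Theta_{l-1}(X)-\gamma_lI\|_*\le4mK$. So the mean is within $4mK^2/N$ of $\gamma_l\mathcal R_{l-1}$. The same estimates apply to $\|J_l\|^2$ and $\|J_l'\|^2$, with $1$ in place of $\gamma_l\mathcal R_{l-1}$. If all three quantities are within $\xi$ of these targets, then $|\mathcal R_l-\gamma_l\mathcal R_{l-1}|\le2\xi$.

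Define

$$\Delta_l=\big(|\mathcal R_l-\gamma_l\mathcal R_{l-1}|-8mK^2/N\big)_+$$

when the four matrices are $K$-flat, and $\Delta_l=0$ otherwise. Its conditional tail is at most $6\exp(-cN^2t^2/K^3)$. After decreasing $c$, the conditional mean of $\exp(cN^2\Delta_l^2/K^3)$ is at most $2$. Iterating over $l$,

$$\mathbb E_{\mathbb P}\exp\Big(cN^2K^{-3}\sum_l\Delta_l^2\Big)\le2^L .$$

By Lemma A1 this also holds for the original network. The inequality $\mathbb E_{\mathbb Q}f\le\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)+\log\mathbb E_{\mathbb P}e^f$ gives

$$\mathbb E_{\mathbb Q}\sum_l\Delta_l^2\le\frac{K^3(\mathcal I+L)}{cN^2}.$$

Finally, $\mathcal R_0=1$ and $|\gamma_l|\le1$. On $\Omega_K$, telescoping and Cauchy–Schwarz give

$$\Big|\mathcal R_L-\prod_l\gamma_l\Big|\le\frac{8mLK^2}N+\Big(L\sum_l\Delta_l^2\Big)^{1/2}.$$

Taking expectations under $\mathbb Q$ completes the proof. □
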